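\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\ON}{\textsc{On}}
\newcommand{\OPT}{\textsc{Opt}}
\newcommand{\Fill}{\textsc{Fill}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\E}{\mathbb{E}}

\title{Push-Down Adversaries:\\ Limits of Dynamic Optimality in Self-Adjusting Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A self-adjusting network rearranges itself, at a cost, to shorten the routes
of the requests it serves. It is dynamically optimal if it does so online
within a constant factor of the best offline algorithm. Avin, Mondal and
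Schmid achieved this for a complete tree with a single source, as a step
toward general traffic and general topologies. We show that for
bounded-degree networks with local adjustments, dynamic optimality survives
neither generalization, even with randomization.

If requests occur between arbitrary pairs and an adjustment swaps two
neighboring items, the optimal competitive ratio is $\Theta(\log n)$ on the
complete binary tree, and on every $n$-node bounded-degree network of
logarithmic diameter. Never adjusting is thus asymptotically optimal, even
among algorithms that see the next $n^{1-\varepsilon}$ requests. Without
lookahead, the ratio is $\Omega(\sqrt{\log n})$ on every connected
bounded-degree network. If instead the topology may be any bounded-degree
graph and an adjustment rewires a connected set of constant size, the ratio
is $\Omega(\log\log n)$, already for a single source. The tight bound is
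obtained by letting the offline algorithm push items down a tree.
\end{abstract}

\section{Introduction}\label{sec:intro}

Reconfigurable optical links and virtual machine migration both allow a
network to follow its traffic: endpoints that communicate often can be
brought close to each other. Since adjustments are not free and the traffic
is not known in advance, this is an online problem. Avin and
Schmid~\cite{AS} formulated its central question. Is there a self-adjusting
network which is \emph{dynamically optimal}, that is, whose routing and
adjustment cost on every request sequence is within a constant factor of the
offline optimum?

The main positive evidence comes from trees. Avin, Mondal and
Schmid~\cite{AMS} consider a complete binary tree whose servers hold one item
each, where neighboring items can be swapped at unit cost and all requests
originate at the root. They give constant-competitive algorithms. One of them
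promotes the requested item to the root and \emph{pushes down} other items
along a random path, which was later replaced by a rotor walk~\cite{rotor}.
They propose the single-source tree as a building block, and ask about more
general communication patterns and more general topologies. There was reason
for optimism: for a fixed sparse demand, single-source trees can be combined
into a near-optimal network~\cite{DAN}.

This paper considers both generalizations. In the \emph{swap model}, items
move by swaps on a fixed host network, and any two items may communicate. In
the \emph{rewiring model}, the network may be any graph that respects a
degree bound, and one adjustment changes the links inside a small connected
set of nodes. Swaps and tree rotations are special cases of such adjustments.

In the swap model, $\Omega(\log n)$ lower bounds are known for lines and
grids~\cite{ILU,line}. These hosts have polynomial diameter, so one wrong
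placement costs as much as a great many local requests. On a complete tree or
an expander there is far less room, and we are not aware of any previous
non-constant lower bound. Every request costs between $1$ and $O(\log n)$. A
logarithmic lower bound therefore needs an extreme sequence: the offline
algorithm must pay $O(1)$ per request, adjustments included, while every
online algorithm pays a constant fraction of the diameter.

We make the following \textbf{\emph{contributions}}. Our main result is that
such sequences exist, which determines the competitive ratio.

\begin{theorem}\label{th:log}
Fix $\Delta\ge3$ and $0<\varepsilon<1$. Consider the swap model with pairwise
requests, on a host with $n$ servers, maximum degree at most $\Delta$ and
diameter $O(\log n)$. The optimal competitive ratio is $\Theta(\log n)$. The
upper bound is attained by never adjusting. The lower bound holds for
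randomized algorithms, even with lookahead $n^{1-\varepsilon}$.
\end{theorem}

This covers complete trees, butterflies, de Bruijn graphs and bounded-degree
expanders. In the proof it is the \emph{offline} algorithm that runs
push-down trees. It runs many of them side by side, and two items communicate
whenever they become siblings. An online algorithm learns too late which
items share a tree.

Next we show that no other choice of host restores dynamic optimality.

\begin{theorem}\label{th:all}
Fix $\Delta\ge2$. In the swap model with pairwise requests, on every
connected host with $n$ servers and maximum degree at most $\Delta$, every
randomized online algorithm has competitive ratio $\Omega(\sqrt{\log n})$.
\end{theorem}

Some degree bound is necessary here, since the star has a constant
ratio~\cite{star}.

Finally, we let the algorithms choose the topology. The previous bounds do
not carry over, because an online algorithm can now keep shortcuts and can
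bring a whole group of nodes closer with one link. With a different
construction we answer the question of~\cite{AS} in the negative for the
family of all bounded-degree networks with local adjustments.

\begin{theorem}\label{th:rewire}
Fix $c\ge4$ and let $3\le\Delta\le\log n$. In the rewiring model with $n$
nodes, degree bound $\Delta$ and adjustments of at most $c$ nodes, every
randomized online algorithm has competitive ratio
$\Omega(\log\log n/\log\Delta)$, even if all requests have the same source.
\end{theorem}

\noindent{\bf Paper Organization:} Section~\ref{sec:model} defines the two
models. Section~\ref{sec:push} presents the push-down adversary and proves
Theorem~\ref{th:log}. Theorem~\ref{th:all} is proved in
Section~\ref{sec:hosts} and Theorem~\ref{th:rewire} in
Section~\ref{sec:rewire}. Section~\ref{sec:rel} reviews earlier work, and
Section~\ref{sec:conc} lists open problems.

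\section{Model and Preliminaries}\label{sec:model}

A set $V$ of $n$ items (or nodes) issues a sequence
$\sigma=(\sigma^{(1)},\sigma^{(2)},\dots)$ of requests, each of which is a
pair of distinct items. Logarithms are binary unless a base is given, and
$[m]=\{1,\dots,m\}$.

\begin{definition}[Swap Model]
The \emph{host} is a fixed connected graph on $n$ servers. A configuration
places one item on each server. An adjustment \emph{swaps} the items of two
adjacent servers.
\end{definition}

\begin{definition}[Rewiring Model]
A configuration is an undirected graph on $V$ of maximum degree at most
$\Delta$. An adjustment selects at most $c$ nodes that induce a connected
subgraph, and replaces the links among them by arbitrary links among them,
subject to the degree bound.
\end{definition}

Locality is what makes the question interesting: if any link could be
created at unit cost, every request could be served at constant cost.

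\begin{definition}[Cost]
When a request is revealed, an algorithm may perform any number of
adjustments, at cost one each. It then routes the request, and pays the
current distance between the two items.
\end{definition}

Letting an online algorithm adjust before it routes only strengthens our
lower bounds. An algorithm with \emph{lookahead} $w$ also sees the next $w$
requests; unless stated otherwise, $w=0$. The initial configuration is part
of the input, and is the same for the online algorithm $\ON$ and the optimal
offline algorithm $\OPT$. The adversary is oblivious to the coins of $\ON$.

\begin{definition}[Competitive Ratio and Dynamic Optimality]
$\ON$ is \emph{$\rho$-competitive} if there is a $\beta$, which may depend on
$n$, such that $\E[\cost(\ON(\sigma))]\le\rho\cdot\cost(\OPT(\sigma))+\beta$
on every input. It is \emph{dynamically optimal} if $\rho=O(1)$.
\end{definition}

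A \emph{block} is a run of consecutive requests. It starts at the moment the
preceding request has been routed, and its cost is everything paid from then
until its last request has been routed. Our sequences consist of independent
copies of a random block, called an \emph{episode}. We use the standard
averaging principle~\cite{Yao}.

\begin{lemma}\label{lem:yao}
If $\ON$ pays at least $A$ per episode in expectation, and some offline
algorithm pays at most $B$ per episode, then the competitive ratio of $\ON$
is at least $A/B$.
\end{lemma}
\begin{proof}
Over $t$ episodes we get $tA\le\rho tB+\beta$. Let $t$ tend to infinity.
\end{proof}

We need two facts about swaps. First, two items at distance $h$ can be
\emph{interchanged} with at most $2h$ swaps, so that all other items end
where they started~\cite{AMS}. Second, swaps cannot make a matching much
cheaper.

\begin{lemma}\label{lem:matching}
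In the swap model, a block of requests with pairwise disjoint items costs at
least half the sum of their distances at the start of the block.
\end{lemma}
\begin{proof}
Consider the sum of the current distances of the requests of the block that
have not been routed yet. A swap moves two items by one step each, so it
lowers the sum by at most two. Routing a request lowers it by the amount
paid. At the end the sum is zero.
\end{proof}

We write $\vol(r)$ for the largest number of servers in a ball of radius $r$
of the host. In any graph of maximum degree at most $\Delta$, where
$\Delta\ge2$, a ball of radius $r$ has at most $\Delta^{r+1}$ vertices.

\section{Logarithmic Diameter: A Push-Down Lower Bound}\label{sec:push}

\subsection{Merging Groups at Low Cost}

A natural adversary, used for the line in~\cite{line}, starts with single
items and repeatedly merges groups in pairs. Suppose that the pairs are
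random and that every merge requests a perfect matching between the two
groups. On a complete tree, $k$ phases of merges then cost an online
algorithm $\Omega(k\log n)$ per item. The offline algorithm can place each
final group in a subtree, at cost $O(\log n)$ per item. But then the requests
of phase $j$ have length $\Theta(j)$, which adds $\Theta(k^2)$ per item. The
resulting ratio is only of order $\sqrt{\log n}$.

To do better, the offline algorithm must keep its groups moving. Suppose a
group of $2^{j-1}$ items occupies level $j-1$ of a complete subtree. Push
each item to its left child. This frees the upper levels, where a second
group can be built and then pushed to the right children. The two groups are
now interleaved, a perfect matching between them costs two per request, and
their union occupies level $j$. Each merge costs only a constant per item. To
hide which groups will be merged, we run this process in many subtrees in
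lockstep.

The following theorem describes what this gives on a general host.

\begin{theorem}\label{th:push}
Consider a host of maximum degree at most $\Delta$, and positive integers
$r,R,k,m$ with
\[
m\ge4\vol(r)\qquad\text{and}\qquad \vol(R)\ge\Delta(3\Delta)^k\,m .
\]
Every randomized online algorithm with lookahead $w\le m/2$ has competitive
ratio at least $kr/(112R)$.
\end{theorem}

Before proving it, we find substitutes for the complete subtrees. Fix a ball
of radius $R$ with $\vol(R)$ servers, and let $T$ be a breadth-first search
tree of the ball, rooted at its center. The depth of $T$ is at most $R$. By a
subtree we mean any connected subgraph of $T$.

\begin{definition}[Lane]
A \emph{lane} of height $k$ is a family of distinct servers $x_p$ of $T$, one
for each binary string $p$ of length at most $k$, such that $x_{p0}$ and
$x_{p1}$ are descendants of $x_p$. Its \emph{level} $j$ consists of the
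servers $x_p$ with $|p|=j$. The server of level $0$ is its \emph{entry}.
\end{definition}

\begin{lemma}\label{lem:lanes}
$T$ contains $m$ disjoint lanes of height $k$.
\end{lemma}
\begin{proof}
We first claim that a subtree with at least $\Delta qz$ servers contains $q$
disjoint subtrees with at least $z$ servers each. Take a deepest server that
has at least $z$ descendants in the subtree, itself included, and cut off
these descendants. There are at most $1+\Delta(z-1)\le\Delta z$ of them, and
the rest is connected, so the claim follows by induction on $q$.

Next, a subtree with at least $(3\Delta)^j$ servers contains a lane of height
$j$. This is clear for $j=0$. For $j>0$, the claim gives three disjoint
subtrees with at least $(3\Delta)^{j-1}$ servers each. Two of them avoid the
topmost server of the given subtree. Their lanes of height $j-1$, with this
server as the entry, form a lane of height $j$.

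Finally, apply the claim to $T$ with $q=m$ and $z=(3\Delta)^k$.
\end{proof}

\subsection{The Request Sequence}

Choose $2^km$ items that initially lie in the ball. Split them into
\emph{batches} $V_0,\dots,V_{2^k-1}$ of $m$ items each, and fix an order on
each batch. For every episode, draw independent uniformly random bijections
$f_i\colon[m]\to V_i$. We say that $f_i(\lambda)$ is the item of batch $i$ in
lane $\lambda$.

Let $1\le j\le k$, and let $a\in[0,2^k)$ be a multiple of $2^j$. The
\emph{merge} $M(j,a)$ is the following block: for $i=a,\dots,a+2^{j-1}-1$,
and for each $u\in V_i$ in the fixed order, request
\[
\bigl(u,\ f_{i+2^{j-1}}(f_i^{-1}(u))\bigr).
\]
Thus $u$ is paired with the item of batch $i+2^{j-1}$ in its own lane. The
requests of a merge have pairwise disjoint items. Let $\sigma(0,a)$ be the
empty sequence, and define by concatenation
\[
\sigma(j,a)=\sigma(j-1,a),\ \ \sigma(j-1,a+2^{j-1}),\ \ M(j,a).
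\]
An episode is $\sigma(k,0)$, and it has $k2^{k-1}m$ requests. For example,
for $k=2$ it matches the batches $(0,1)$, $(2,3)$, $(0,2)$ and $(1,3)$, in
this order.

\begin{lemma}\label{lem:pushon}
An online algorithm with lookahead $w\le m/2$ pays at least $kr2^km/16$ per
episode in expectation.
\end{lemma}
\begin{proof}
Fix the coins of $\ON$ and all earlier episodes, and consider a merge
$M(j,a)$. The configuration at its start is determined by the earlier
requests and by the first $w$ requests of the merge. Call these the
\emph{visible} requests. The visible requests of the merge involve the first
$w$ items of $V_a$. Let $X\subseteq[m]$ be the set of their lanes; it depends
only on $f_a$.

Let $J=\{a+2^{j-1},\dots,a+2^j-1\}$. Draw a uniformly random permutation
$\tau$ of $[m]$ that fixes every element of $X$. Put $f'_i=f_i\circ\tau$ for
$i\in J$, and $f'_i=f_i$ otherwise. Since $a\notin J$, the family $f'$ has
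the same distribution as $f$, so we may analyze the sequence generated
by~$f'$.

The two families generate the same visible requests. Indeed, each earlier
merge of the episode uses only batches in $J$ or only batches outside $J$,
and $f'_{i'}\circ(f'_i)^{-1}=f_{i'}\circ f_i^{-1}$ in both cases. The first
$w$ requests of $M(j,a)$ are unchanged because $\tau$ fixes $X$. Hence, given
$f$, the configuration at the start of the merge does not depend on $\tau$.

Now fix $f$, and consider $u=f_i(\lambda)$ with $a\le i<a+2^{j-1}$ and
$\lambda\notin X$. Its partner $f_{i+2^{j-1}}(\tau(\lambda))$ is uniform over
$m-w\ge2\vol(r)$ items. With probability at least $1/2$, it is therefore at
distance more than $r$ from $u$. This applies to at least half of the
requests of the merge. By Lemma~\ref{lem:matching}, the merge costs at least
$r/8$ per request in expectation. Summing over all merges proves the lemma.
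\end{proof}

\subsection{The Offline Algorithm}

The offline algorithm knows the bijections $f_i$, and serves an episode by
calling $\Fill(k,0)$; see Algorithm~\ref{alg:fill}. Each server of a lane
sends its items alternately to the left and to the right, so the items follow
the rotor walk that is used online in~\cite{rotor}.

\begin{algorithm}[t]
\caption{$\Fill(j,a)$, which serves $\sigma(j,a)$ offline}\label{alg:fill}
\begin{algorithmic}[1]
\IF{$j=0$}
\STATE in each lane $\lambda$, \textbf{insert} $f_a(\lambda)$: interchange it
with the item at the entry
\ELSE
\STATE $\Fill(j-1,a)$
\STATE in each lane, \textbf{push} left: interchange the items at $x_p$ and
$x_{p0}$, for all $|p|=j-1$
\STATE $\Fill(j-1,a+2^{j-1})$
\STATE in each lane, \textbf{push} right: interchange the items at $x_p$ and
$x_{p1}$, for all $|p|=j-1$
\STATE \textbf{route} the requests of $M(j,a)$
\ENDIF
\end{algorithmic}
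\end{algorithm}

\begin{lemma}\label{lem:pushoff}
$\Fill(k,0)$ serves an episode at cost at most $7R\,2^km$.
\end{lemma}
\begin{proof}
All interchanges are between servers of the ball, so the chosen items remain
in the ball from one episode to the next. Call an item \emph{active} once it
has been inserted in the current episode. Suppose that $\Fill(j,a)$ is called
while the levels $0,\dots,j$ of all lanes hold no active item. We claim that
\begin{enumerate}
\item[(i)] no item that was active before the call is interchanged, and
\item[(ii)] at the end, for $0\le i<2^j$, the item $f_{a+i}(\lambda)$ is at
the server $x_p$ of lane $\lambda$, where $p$ lists the $j$ binary digits of
$i$ starting from the least significant one.
\end{enumerate}
This is immediate for $j=0$. For $j>0$, the first recursive call fills level
$j-1$. The left push exchanges its items with inactive ones, after which the
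levels $0,\dots,j-1$ again hold no active item. So the induction hypothesis
applies to the second call, which fills level $j-1$ and leaves the active
items of level $j$ in place. The right push exchanges the new items with
inactive ones. The two pushes append the digits $0$ and $1$, which
proves~(ii).

We now charge the cost to the $2^km$ items. An insertion is over distance at
most $2R$ and costs at most $4R$. From then on an item moves only downward in
$T$, so its pushes have total length at most $R$ and cost at most $2R$.
By~(ii), each request of $M(j,a)$ joins two servers $x_{p0}$ and $x_{p1}$ of
one lane. It costs at most $\dist(x_p,x_{p0})+\dist(x_p,x_{p1})$, the length
of the two pushes that brought its items there. Each push is charged for one
request, so routing adds at most $R$ per item.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:push}]
Combine Lemmas~\ref{lem:yao}, \ref{lem:pushon} and~\ref{lem:pushoff}.
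\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:log}]
Let $D=O(\log n)$ be the diameter. Every request costs $\OPT$ at least one,
so never adjusting is $D$-competitive. For the lower bound, choose
\[
R=D,\qquad m=\lceil4\Delta n^{1-\varepsilon}\rceil,\qquad
r=\lfloor(1-\varepsilon)\log_\Delta n\rfloor,\qquad
k=\Bigl\lfloor\log_{3\Delta}\frac{n}{\Delta m}\Bigr\rfloor .
\]
Then $4\vol(r)\le4\Delta^{r+1}\le m$, and $\vol(R)=n\ge\Delta(3\Delta)^km$,
and $n^{1-\varepsilon}\le m/2$. Both $k$ and $r$ are $\Theta(\log n)$, so
Theorem~\ref{th:push} gives a ratio of $\Omega(\log^2n/D)=\Omega(\log n)$.
\end{proof}

With these parameters, Lemma~\ref{lem:pushon} uses nothing about the host of
$\ON$ except its degree. The lower bound thus persists if $\ON$ may use any
host of degree $\Delta$, of any size, while $\OPT$ is confined to the
complete binary tree.

The exponent of the lookahead is optimal, since lookahead
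$\lceil n\log n\rceil$ allows a constant ratio. Cut $\sigma$ into blocks of
that length. Before each block, move to the best starting configuration for
it, and then serve it optimally. The move takes at most $n$ interchanges and
costs $O(n\log n)$, while $\OPT$ pays at least $n\log n$ for each full block.

\section{Arbitrary Hosts}\label{sec:hosts}

Theorem~\ref{th:push} is strong if, at some scale, doubling the radius
multiplies the volume by a large factor. A host without such a scale has long
distances. There, the simple adversary from the beginning of
Section~\ref{sec:push} is enough.

\begin{lemma}\label{lem:slow}
Let $r\ge625$ be an integer with $\vol(2r)\ge\sqrt2\,\vol(r)$, and let
$k=\lfloor(\log r)/2\rfloor$. Every randomized online algorithm has
competitive ratio at least $k/160$.
\end{lemma}
\begin{proof}
Let $K=2^k\le\sqrt r$. As the host is connected and $\vol(r)<n$, we have
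$\vol(r)>r$, and so $K\le\vol(r)/25$. Let $N$ be the largest multiple of $K$
that is at most $\vol(2r)$. Then
\[
N-K\ge(\sqrt2-\tfrac2{25})\vol(r)\ge\tfrac43\vol(r)
\qquad\text{and}\qquad \vol(2r)\le2N .
\]
Choose $N$ items in a ball of radius $2r$ with $\vol(2r)$ servers. An episode
starts with $N$ groups of one item each and has $k$ phases. In a phase, the
groups are paired uniformly at random. For each pair, a uniformly random
perfect matching between the two groups is requested, and the groups are
united.

Given the earlier phases, the partner of an item is uniform over the at least
$N-K$ items outside its group. At the start of the phase, the partner is thus
at distance more than $r$ with probability at least $1/4$. A phase has $N/2$
disjoint requests, so by Lemma~\ref{lem:matching} it costs $\ON$ at least
$Nr/16$ in expectation. An episode costs at least $kNr/16$.

For the offline algorithm, list the servers of the ball in preorder of a
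spanning tree of the ball, and cut the first $N$ of them into segments of $K$
consecutive servers. A depth-first traversal uses each tree edge twice, so
the diameters of the segments add up to at most $2\vol(2r)\le4N$. At the
start of the episode, place each final group on its own segment. This takes
at most $N$ interchanges of cost at most $8r$ each, and keeps the items in
the ball. Each final group has $kK/2$ requests, so routing costs at most
$2kKN\le2rN$. The total is at most $10rN$, and Lemma~\ref{lem:yao} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
Let $n$ be large, and put $y_i=\log\vol(2^i)$, $g=\lceil\sqrt{\log n}\,\rceil$
and $h=\lceil\log n\rceil$. Then $y_0\le\log(\Delta+1)$ and $y_h=\log n$.

Suppose first that $y_g\ge(\log n)/2$. Then
$y_{i+1}-y_i=\Omega(\sqrt{\log n})$ for some $i<g$. Apply
Theorem~\ref{th:push} with $r=2^i$, $R=2r$, $m=4\vol(r)$, and the largest $k$
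such that $4\Delta(3\Delta)^k\le\vol(2r)/\vol(r)$. The ratio is at least
$k/224=\Omega(\sqrt{\log n})$.

Otherwise, the $h-g\le\log n$ increments from $y_g$ to $y_h$ add up to more
than $(\log n)/2$. Hence $y_{i+1}-y_i\ge1/2$ for some $i\ge g$, and
Lemma~\ref{lem:slow} with $r=2^i$ gives a ratio of
$\Omega(g)=\Omega(\sqrt{\log n})$.
\end{proof}

\section{Arbitrary Topologies}\label{sec:rewire}

We now turn to Theorem~\ref{th:rewire}. The idea is that a local algorithm
can create a shortcut only by working its way along existing links. Whatever
it builds, it must grow a connected subgraph of its old network that contains
the requested nodes. It thus solves an online Steiner tree problem, for which
Imase and Waxman~\cite{IW} proved a lower bound by revealing a hidden path
midpoint by midpoint.

The difficulty is that here the online algorithm chooses the graph on which
this game is played, and it knows the distribution of the requests. We
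therefore draw the instance from a family so large that no bounded-degree
graph is prepared for more than a small fraction of it.

\subsection{The Request Sequence and Its Offline Cost}

Let $d$ be the largest power of four with $15d^22^{d^2}\le n$, so that
$d=\Theta(\sqrt{\log n})$. We assume that $n$ is large enough for $d\ge256$.
We name $2^{d^2}$ of the nodes by the binary $d\times d$ matrices, and call
them \emph{terminals}. The source is the zero matrix. For a matrix $b$ and a
set $S\subseteq[d]$, let $b_S$ be the matrix that agrees with $b$ in the rows
of $S$ and is zero elsewhere.

For each episode, draw a matrix $b$ whose rows are independent and uniform
over the nonzero vectors. Independently, draw a uniformly random ordering of
$[d]$. Let $S_i$ consist of its first $i$ elements, and let $z_i=b_{S_i}$.
The terminals $z_0,\dots,z_d$ are distinct, $z_0$ is the source, and
consecutive ones differ in a single row. The episode first requests
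$(z_0,z_d)$. Then, for $\ell=d/2,d/4,\dots,1$, it requests $(z_0,z_i)$ for all
odd multiples $i<d$ of $\ell$, in increasing order. We call these the
$d/(2\ell)$ requests of \emph{scale} $\ell$.

\begin{lemma}\label{lem:rewoff}
There is a connected initial network from which every episode can be served
offline at cost $O(d^2)$, using maximum degree three and adjustments of at
most four nodes.
\end{lemma}
\begin{proof}
We use a variant of the cube-connected cycles~\cite{CCC}. For each matrix
$z$, take a $d\times d$ grid with vertices $(z,i,j)$, and join the terminal
$z$ to $(z,1,1)$. Join $(z,i,j)$ to $(z',i,j)$ whenever $z$ and $z'$ differ
exactly in entry $(i,j)$. Two terminals that differ in a single row are at
distance $O(d)$: walk to that row, traverse it while flipping the required
entries, and walk back.

Grid vertices have degree at most five. Replace each by a path of five nodes,
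and attach its edges to distinct nodes of the path. Then subdivide every edge
once. Distances grow by a constant factor, the maximum degree is three,
terminals have degree one, and there are at most $15d^22^{d^2}$ nodes. The
path of a grid corner has a node of degree at most two. We attach the
remaining nodes, arranged as a path, to one such node. This is the initial
network.

At the start of an episode, create the links $\{z_{i-1},z_i\}$ for
$i=1,\dots,d$, as follows. Let $z_{i-1}=p_0,p_1,\dots,p_{2h}=z_i$ be a
shortest path in the initial network, so $h=O(d)$. The nodes
$p_1,p_3,\dots,p_{2h-1}$ come from the subdivision and have degree two. Add
the link $\{p_0,p_3\}$, replace it by $\{p_0,p_5\}$, and so on, and finally
replace $\{p_0,p_{2h-1}\}$ by $\{p_0,p_{2h}\}$. Each step is one adjustment
of at most four nodes, and no degree exceeds three. The $d$ links cost
$O(d^2)$ in total. Each of the $d$ requests now costs at most $d$. Deleting
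the links afterwards costs $d$ and restores the initial network.
\end{proof}

\subsection{The Online Cost}

\begin{theorem}\label{th:rewon}
Every online algorithm pays $\Omega(d^2\log d/\log\Delta)$ per episode in
expectation.
\end{theorem}

Fix the coins of $\ON$ and all earlier episodes. This fixes the network $G$
of $\ON$ at the start of the episode, while $b$ and the ordering remain
random. All we use about $G$ is that its degree is at most $\Delta$. Let
$\gamma=1/(4\log\Delta)$.

At any time, let $U$ be the set of nodes \emph{touched} so far in the
episode: the source, the nodes selected by an adjustment, and the nodes on a
route. Note that $|U|\le1+c\cdot\cost$, where $\cost$ is the amount paid so
far in the episode. Our first lemma is the reduction to Steiner trees.

\begin{lemma}\label{lem:touch}
Once $(z_0,z_i)$ has been routed, $z_0$ and $z_i$ are connected in the
induced subgraph $G[U]$.
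\end{lemma}
\begin{proof}
We maintain the invariant that every current link either belongs to $G$ or
has both ends in one component of $G[U]$. It holds initially and is preserved
when $U$ grows. Let $C$ be the node set of an adjustment or of a route, and
add $C$ to $U$. The current links inside $C$ connect $C$. Each of them is a
link of $G[U]$ or has both ends in one component of $G[U]$. Hence all of $C$
lies in one component. For an adjustment, this shows that the new links
satisfy the invariant. For a route, it proves the lemma.
\end{proof}

Next we show that $G$ has no shortcuts between the terminals that can occur
in the episode. Call $b$ \emph{spread} if
\[
\dist_G(b_S,b_{S'})>\gamma d\,|S'\setminus S|
\qquad\text{for all $S,S'\subseteq[d]$ with $|S'\setminus S|\ge4$.}
\]

\begin{lemma}\label{lem:spread}
The matrix $b$ is spread with probability at least $1-16\Delta2^{-d}$.
\end{lemma}
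\begin{proof}
Fix $S$ and $S'$ with $t=|S'\setminus S|\ge4$, and condition on the rows in
$S$. Then $b_S$ is fixed, and $b_{S'}$ is uniform over
$(2^d-1)^t\ge2^{(d-1)t}$ terminals. At most
$\Delta^{\gamma dt+1}=\Delta2^{dt/4}$ nodes lie within distance $\gamma dt$
of $b_S$. So the pair violates the condition with probability at most
$\Delta2^{-t(3d/4-1)}\le16\Delta2^{-3d}$. There are at most $4^d$ pairs.
\end{proof}

It follows that no node is close to many of the possible next destinations.
Let $r_\ell=\gamma d\ell/8$.

\begin{lemma}\label{lem:far}
Let $(z_0,z_i)$ be a request of scale $\ell\ge16$. Condition on a spread
matrix $b$ and on all earlier requests. Then for every node $x$, the
probability that $\dist_G(x,z_i)\le r_\ell$ is at most $e^{-\ell/8}$.
\end{lemma}
\begin{proof}
The earlier requests determine $S_{i-\ell}$ and $S_{i+\ell}$, and none of
them has an index strictly between $i-\ell$ and $i+\ell$. Hence
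$Y=S_i\setminus S_{i-\ell}$ is a uniformly random $\ell$-element subset of
the $2\ell$-element set $S_{i+\ell}\setminus S_{i-\ell}$.

If no value of $Y$ brings $z_i$ within distance $r_\ell$ of $x$, we are done.
Otherwise, fix such a value $Y_0$. For every other such value $Y$, the two
terminals are at distance at most $2r_\ell=\gamma d\ell/4$. As $b$ is spread
and $\ell/4\ge4$, this forces $|Y\setminus Y_0|<\ell/4$.

Now $|Y\setminus Y_0|$ counts the marked elements among $\ell$ draws without
replacement from a set in which half of the elements are marked. By
Hoeffding's inequality~\cite{Hoeffding}, such a count is at most $\ell/2-s$
with probability at most $e^{-2s^2/\ell}$. Take $s=\ell/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rewon}]
Consider a request $(z_0,z_i)$ of scale $\ell\ge\sqrt d$. Let $U^-$ be the
touched set at the moment the preceding request has been routed. It is
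determined by the earlier requests. Call the request \emph{lucky} if
$|U^-|\le d^3$ and some node of $U^-$ is within distance $r_\ell$ of $z_i$ in
$G$. By Lemmas~\ref{lem:spread} and~\ref{lem:far} and a union bound, the
probability that the episode has a lucky request is at most
\[
16\Delta2^{-d}+d\cdot d^3e^{-\sqrt d/8}.
\]
Since $\Delta\le\log n=O(d^2)$, this is below $1/2$ for large $n$.

Suppose that no request is lucky. We claim that
$|U|\ge\gamma d^2(\log d)/32$ at the end of the episode. This is clear if
$|U|>d^3$. Otherwise, for every request of scale $\ell\ge\sqrt d$, the
destination $z_i$ is at distance more than $r_\ell$ from $U^-$ in $G$. Once
the request has been routed, Lemma~\ref{lem:touch} gives a path in $G[U]$
from $z_i$ to $z_0\in U^-$. Its first $\lfloor r_\ell\rfloor+1$ nodes lie
outside $U^-$, so the request adds at least $r_\ell$ nodes to $U$. Each scale
therefore adds at least
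\[
\frac{d}{2\ell}\cdot\frac{\gamma d\ell}{8}=\frac{\gamma d^2}{16}
\]
nodes, and there are $(\log d)/2$ scales from $\sqrt d$ to $d/2$. This proves
the claim. The theorem follows from $\cost\ge(|U|-1)/c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rewire}]
By Lemma~\ref{lem:yao}, Lemma~\ref{lem:rewoff} and Theorem~\ref{th:rewon},
the competitive ratio is
$\Omega(\log d/\log\Delta)=\Omega(\log\log n/\log\Delta)$. All requests have
the source $z_0$.
\end{proof}

Since $G$ was arbitrary, the bound persists if $\ON$ has any number of
auxiliary nodes and may rebuild its entire network for free before each
episode.

\section{Related Work}\label{sec:rel}

Whether dynamic optimality can be achieved depends on who may communicate and
on which adjustments are allowed. We review earlier work along these two
lines, and indicate the ideas we have borrowed.

\noindent\textbf{Single-Source Lists and Complete Trees.}
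Move-to-front is constant-competitive on a list~\cite{ST-list}. Avin, Mondal
and Schmid~\cite{AMS} obtained constant ratios on complete trees, and Avin et
al.~\cite{rotor} improved the ratio to $12$ with a deterministic rotor walk.
Algorithm~\ref{alg:fill} uses their push-down movement, and it merges groups
in the order of a binary counter, as in the logarithmic method of Bentley and
Saxe~\cite{BS}.

\noindent\textbf{Pairwise Requests on a Fixed Host.}
The results closest to Theorems~\ref{th:log} and~\ref{th:all} concern the
line. Olver et al.~\cite{ILU} proved a randomized $\Omega(\log n)$ lower
bound for itinerant list update, in which consecutive requests share an item.
Avin, van Duijn and Schmid~\cite{line} proved a deterministic
$\Omega(\log n)$ bound for lines and for grids of constant dimension, by
repeatedly merging groups. Lemma~\ref{lem:slow} adapts that idea. On these
particular hosts the earlier bounds are larger than that of
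Theorem~\ref{th:all}, whose point is that it covers every bounded-degree
host. For the star, Dallot et al.~\cite{star} determined the optimal
deterministic and randomized ratios, $3/2$ and $11/9$.

\noindent\textbf{Binary Search Trees and Unordered Trees.}
The notion of dynamic optimality goes back to splay trees~\cite{ST-splay}.
Tango trees are $O(\log\log n)$-competitive~\cite{tango}, and splay trees
were recently shown to nearly match this bound~\cite{splay26}. Our results
say nothing about search trees, where the offline algorithm must also respect
the key order. For unordered binary trees with rotations,
Fredman~\cite{Fredman} proved a logarithmic gap between online and offline
algorithms, and Munro et al.~\cite{MPWZ} extended the separation to trees
with several fingers. These are the closest predecessors of
Theorem~\ref{th:rewire}. Their gaps are larger, but they confine the online
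algorithm to trees, and their counting arguments use that there are only
exponentially many tree shapes.

\noindent\textbf{Online Steiner Trees and Pointer Machines.}
The order of the requests in Section~\ref{sec:rewire} is that of Imase and
Waxman~\cite{IW}. Bounding the cost by the explored part of a bounded-degree
graph is standard in pointer machine lower bounds~\cite{Chazelle}. The
additional ingredient here is the random matrix $b$, which makes the Steiner
instance hard in whichever graph the algorithm has prepared.

\noindent\textbf{Demand-Aware Networks.}
Static bounded-degree designs are studied in~\cite{DAN,Steiner}. Figiel et
al.~\cite{Steiner} show that committing to one host before the demand is
known loses a factor $\Omega(\log\log n)$; that bound concerns static
embeddings. Among online designs, SplayNet~\cite{splaynet} satisfies entropy
bounds, and ReNets~\cite{renets} are statically optimal for sparse demands.
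Such guarantees do not compare with an offline algorithm that adjusts, so
they are compatible with our lower bounds.

\section{Conclusion}\label{sec:conc}

The dynamic optimality of push-down trees depends both on the single source
and on the restricted topology. With pairwise requests and swaps, no
bounded-degree host admits a constant competitive ratio, and on hosts of
logarithmic diameter the ratio is $\Theta(\log n)$. With local rewiring of
arbitrary bounded-degree topologies, a constant ratio is impossible even for
one source.

Two gaps remain. We do not know whether Theorem~\ref{th:all} can be improved
to $\Omega(\log n)$ for every host. In the rewiring model with constant
degree, we know of no upper bound better than the $O(\log n)$ of a balanced
tree. An $o(\log n)$-competitive algorithm there would show that online
algorithms can make better use of reconfigurable links than of migration.

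\end{document}
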